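# Offloading Deadline-Constrained Traffic to Many Symmetric Users: The Optimal Gap–Deficit Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station multicasts packets with a one-slot deadline to $N$ users and may hand part of each slot to one relaying user. Ewaisha and Tepedelenlioğlu gave an algorithm that meets the users' delivery ratios and frees a fraction of time within $O(1/V)$ of the optimum. We give an algorithm that has a guarantee of this form for every i.i.d. channel process and is optimal to the next order in large symmetric systems. Suppose that the users are exchangeable, that two regularity conditions hold, and that $N$ and the allowed mean per-user deficit $B$ tend to infinity at any relative rate. Tuned to the channel statistics, the algorithm then comes within $o(1/B)$ of the best causal policy with mean deficit at most $B$. For independent Rayleigh fading with a nondegenerate limiting problem, we compute the optimal gap to this accuracy through the Airy function. In that model the gap is $o(1/B)$ if and only if $B/\sqrt{N/\log N}\to\infty$.

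## I. Introduction

When many users watch the same live stream, a base station (BS) can save airtime by letting one of them repeat each packet. Ewaisha and Tepedelenlioğlu [1] studied this scheme under fading and hard deadlines. Their Free-BS algorithm applies the drift-plus-penalty method [2] to per-user deficit queues [3]. Their main theorem states that the queues are mean-rate stable and that the offloading factor is within $C/V$ of optimal. Under strict feasibility, the standard analysis [2] bounds the deficits by $O(V)$. The guarantee is thus a gap of $O(1/B)$ at mean deficit $B$, and it leaves open which gap is the best possible.

Better orders are known for fixed networks. Berry and Gallager [4] proved an $\Omega(1/B^2)$ bound for a fading link with a strictly convex cost. Neely [5] extended it to multiuser downlinks and attained it up to logarithmic factors. Huang and Neely [6] obtained similar tradeoffs in general networks under growth conditions on the dual function. These results let $B$ grow with the number of queues fixed. In multicast, however, one transmission drives all $N$ queues, and $N$ may far exceed $B$.

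Two other works are close to ours in method. Banerjee, Budhiraja and Estevez [7] compute the heavy-traffic stationary laws of given rank-based routing policies. Fiedler, Jackson, Lacker and Niles-Weed [8] identify the high-dimensional limit of finite-horizon online vector balancing as a control problem with an $L^2$ constraint on the drift. A constraint of that kind arises here from relay selection. To our knowledge, the many-user gap–deficit tradeoff for multicast has not been determined before.

Our contributions are:

- An algorithm with an $O(1/V)$ gap and mean-rate stable queues for every i.i.d. channel process. In regular symmetric systems, suitably tuned, it is optimal up to $o(1/B)$ as $N,B\to\infty$ (Theorem 1).
- A converse showing that, in such systems, no policy beats the order $1/B$ when $B=o(\sqrt{N/\log N})$. The $1/B^2$ laws therefore cannot hold uniformly in $N$ (Corollary 1).
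- The exact limit of $B$ times the optimal gap for nondegenerate Rayleigh fading, as a function of $B/\sqrt{N/\log N}$ (Theorem 2).

## II. System Model

We use the model of [1], with slots of unit length. The BS has index $0$ and the users have indices $1,\dots,N$. The matrices of power gains $(\gamma_{ji}(k))$ are i.i.d. over slots $k$, and the BS sees the current matrix. Links within a slot may be dependent. We write $\langle x\rangle=N^{-1}\sum_{i=1}^N x_i$. Products and functions of vectors are taken coordinatewise.

### A. Packet Arrival Model

The arrival indicators $a(k)$ are i.i.d. Bernoulli$(\lambda)$, with $\lambda>0$, and are independent of the channels. A packet has length $L$ and expires at the end of its slot. User $i$ requires a fraction $q_i\in[0,1]$ of the packets.

### B. Packet Service Model

Link $j\to i$ needs time $\tau_{ji}=L/\log(1+P_j\gamma_{ji})$ to carry a packet. The BS transmits for a time $t\in[0,1]$, called the *airtime* (Phase I). One user $j$ then relays for the time $1-t$ (Phase II). User $i$ decodes, written $I_i=1$, if
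$$\tau_{0i}\le t,\qquad\text{or}\qquad \tau_{0j}\le t\ \text{ and }\ \tau_{ji}\le 1-t .$$
Otherwise $I_i=0$. In a slot without an arrival, $t=0$ and $I=0$. Put $p=\langle I\rangle$ and $v=p(1-p)$. Since $I_i\in\{0,1\}$,
$$(p-I_i)^2=v+(2p-1)(p-I_i).\tag{1}$$

## III. Problem Formulation

### A. Objective Function

A *policy* may use the statistics, the history, the current slot's data and private randomness. As in the proof in [1], time averages are taken in expectation. The *offloading factor* is
$$\mu=\liminf_{K\to\infty}\frac1K\sum_{k\le K}\mathbb E[1-t(k)].$$

### B. Constraints

The quality-of-service (QoS) constraints are $\liminf_K K^{-1}\sum_{k\le K}\mathbb EI_i(k)\ge\lambda q_i$. We assume that they are feasible, and let $\mu^{\rm opt}$ be the largest offloading factor subject to them. The *deficits* are
$$Y_i(k+1)=\big(Y_i(k)+a(k)q_i-I_i(k)\big)^+,\qquad Y_i(1)=0.$$
Mean-rate stability, meaning $\mathbb EY_i(K)=o(K)$, implies the QoS constraints.

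The *mean deficit* is $\limsup_K K^{-1}\sum_{k\le K}\mathbb E\langle Y(k)\rangle$. A finite mean deficit implies mean-rate stability, because increments of size at most one give $\sum_{k\le K}\mathbb EY_i(k)\ge(\mathbb EY_i(K))^2/2$. We study
$$\mu^*(N,B)=\sup\{\mu:\ \text{the policy has mean deficit at most }B\}.$$

### C. Degrees of Freedom

Lowering $t$ to the largest value $\tau_{0i}\le t$, or to $0$ if there is none, loses no receiver. We may therefore restrict every policy to at most $N^2+1$ *actions*: idling, or an airtime $t=\tau_{0i}\le1$ together with a relay that decoded in Phase I.

A *rule* is a randomized map from the channel matrix to an action. The vectors $(\mathbb Et,\mathbb EI,\mathbb Ev)$ of all rules form a compact convex set. Given the past and an arrival, any policy acts as a rule. Hence
$$\mu^{\rm opt}=1-\lambda t^{\rm opt},\qquad t^{\rm opt}=\min_{\text{rules}}\{\mathbb Et:\ \mathbb EI_i\ge q_i\text{ for all }i\}.$$

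### D. Symmetric Systems

A system is *symmetric* if $q_i=q$ for all $i$ and the law of $(\tau_{ji})$ is invariant under relabelling the users. Define the convex nondecreasing function
$$h_N(r)=\min_{\text{rules}}\{\mathbb Et:\ \mathbb Ep\ge r\}.$$
Mixing a minimizer with idling and relabelling the users at random gives the *symmetric rule of rate $r$*. It has $\mathbb EI_i=r$ for all $i$ and $\mathbb Et=h_N(r)$. In particular $t^{\rm opt}=h_N(q)$.

A sequence of symmetric systems, with $q,\lambda$ fixed and $N\to\infty$, is *regular* if the following hold.

- **(R1)** Near $q$, the functions $h_N$ converge pointwise to a finite function $h$ that is differentiable at $q$, with $y:=h'(q)>0$.
- **(R2)** There is $\sigma^2>0$ such that all rules with $\mathbb Ep\to q$ and $\mathbb Et\to h(q)$ satisfy $\mathbb Ev\to\sigma^2$.

Section V verifies both conditions for nondegenerate Rayleigh fading. By convexity, subgradients of $h_N$ at points tending to $q$ converge to $y$. If $y_N$ is a subgradient at $q$, every rule satisfies
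$$\mathbb Et-h_N(q)\ge y_N(\mathbb Ep-q).\tag{2}$$

In asymptotic statements, $B=B_N\to\infty$ and $\ell=\sqrt{N/\log N}$. The letter $C$ denotes constants depending only on $y$ and $\sigma^2$. The number $\eta>0$ is small, and it is held fixed as $N\to\infty$.

## IV. Proposed Solution

### A. Approach

We reduce the dynamic problem to an optimization over rules. For a rule in a symmetric system, let $D$ be the piecewise linear function on $[0,1]$ with
$$D(n/N)=\frac1N\sum_{i\le n}(\mathbb EI_i-q),\qquad n=0,\dots,N.$$
If the rule is applied after sorting the users by decreasing deficit, $D(u)$ is the surplus service given to the worst fraction $u$. Define
$$J(D)=\frac{\sigma^2}{2}\int_0^1\frac{u\,du}{D(u)},\qquad \mathcal T_N(B)=\inf_{\text{rules}}\{\mathbb Et:\ J(D)\le B\},\tag{3}$$
with $J(D)=\infty$ unless $D>0$ on $(0,1]$. The form of $J$ is suggested by the stationary spacings of rank-based diffusions [7], although our proofs use no diffusion limit. Relabelling so that $\mathbb EI_i$ is nonincreasing makes $D$ concave and does not decrease it. We call this *sorting* the rule.

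**Lemma 1.** *For a regular sequence and large $N$:*

1. $0\le\mathcal T_N(B)-h_N(q)\le(y\sigma^2+o(1))/(2B)$.
2. $B(\mathcal T_N(B)-h_N(q))$ *is nonincreasing in $B$.*
3. $0\le \mathcal T_N(B)-\mathcal T_N((1+\eta)B)\le C\eta/B$.

*Proof.* A feasible rule has $\mathbb Ep>q$, and the symmetric rule of rate $q+\sigma^2/(2B)$ is feasible. This proves part 1. Next use a given rule with probability $\omega$, and the symmetric rule of rate $q$ otherwise. This multiplies both $D$ and $\mathbb Et-h_N(q)$ by $\omega$, which proves part 2. Finally $J$ is convex, so $\mathcal T_N$ is convex and nonincreasing. The difference in part 3 is therefore at most $2\eta(\mathcal T_N(B/2)-\mathcal T_N(B))\le C\eta/B$. ∎

**Lemma 2.** *In a symmetric system, every fixed $g\in[0,1]^N$ satisfies*
$$\mathbb E\max_{\rm actions}|\langle g(I-p)\rangle|\le\sqrt{\frac{\log(2N^2+2)}{2N}}=O(1/\ell).$$

*Proof.* Relabel the channel matrix by an independent uniform permutation, which preserves its law. Given the original matrix, each of the at most $N^2+1$ decoding sets becomes a uniform subset of its size. By Hoeffding's bound for sampling without replacement [9], each $Z=\langle g(I-p)\rangle$ satisfies $\mathbb E\exp(sZ)\le\exp(s^2/(8N))$ for all real $s$. The sub-Gaussian maximal inequality gives the claim. ∎

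### B. Applying the Lyapunov Optimization

This subsection does not assume symmetry. We split each deficit into a private queue $X_i$ and a common queue $S$, all initially zero. On an arrival, the BS chooses an action and a transfer $\delta\in\{-1,0,1\}$, and sets
$$\zeta_0=\langle q-I\rangle-\delta,\quad \zeta_i=q_i-I_i-\zeta_0,\quad S^+=(S+\zeta_0)^+,\quad X_i^+=(X_i+\zeta_i)^+ .\tag{4}$$
Here $X^+,S^+$ are the next values of the queues. We have $|\zeta_0|\le2$ and $|\zeta_i|\le3$, and we write $\zeta=(\zeta_1,\dots,\zeta_N)$. By induction, $Y_i\le X_i+S$.

The parameters are:

- numbers $V\ge3$ and $M\ge1$;
- a probability density $\rho$ on $[0,\infty)$ with mean at most $2$ and tail $\bar\rho(c)=\int_c^\infty\rho$;
- a nondecreasing, unbounded Lipschitz function $\pi$ on $[0,\infty)$ with $\pi(0)=0$.

Put $x=X/V$ and $s=S/V$, and define
$$e(c)=\langle(x-c)^+\rangle-\int_c^\infty\bar\rho,\qquad \Theta(z)=M\int_0^z\min(u^+,1)\,du,$$
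$$\mathcal L(X,S)=V\int_0^\infty\Theta(e(c))\,dc+V\int_0^s\pi.\tag{5}$$
The first term penalizes the empirical distribution of $x$ wherever its integrated tail exceeds that of the target profile $\rho$. The second steers the common queue, following the ideas of drift steering and of subtracting a Lagrange multiplier in [5], [6]. We also write
$$n(c)=\langle\mathbf 1\{x>c\}\rangle,\qquad w(z)=\int_0^z\Theta'(e(c))\,dc .$$
Then $e'=\bar\rho-n$ almost everywhere and $0\le w'\le M$. The function $w'$ is $M$-Lipschitz and vanishes beyond $\max_i x_i$.

**Lemma 3.** *Let $c_0$ be the least $c\ge0$ with $\int_c^\infty n\le4$. Let $\pi^\sharp$ be the Lipschitz constant of $\pi$ within distance $2/V$ of $s$. The increment of $\mathcal L$ under (4) satisfies*
$$\Delta\mathcal L\le\langle w(x)\zeta\rangle+\pi(s)\zeta_0+\frac1V\Big[\tfrac12\langle w'(x)\zeta^2\rangle+M\!\int_{c_0}^\infty\!\langle\zeta\mathbf 1\{x>c\}\rangle^2dc+2\pi^\sharp+\frac{27M}{V}\Big].$$

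*Proof.* For $c\ge0$, the increment of $e(c)$ is $\Delta(c)=\langle(x+\zeta/V-c)^+-(x-c)^+\rangle$, and $|\Delta|\le1$. If $c<c_0$, then $e(c)>2$, so $\Theta$ is linear between $e$ and $e+\Delta$. Therefore
$$\int_0^\infty[\Theta(e+\Delta)-\Theta(e)]\le\int_0^\infty w'\Delta+\frac M2\int_{c_0}^\infty\Delta^2 .$$
Write $\Delta=\Delta_1+\Delta_2$ with $\Delta_1=\langle\zeta\mathbf 1\{x>c\}\rangle/V$. Then $\int w'\Delta_1=\langle w(x)\zeta\rangle/V$.

The function $\Delta_2$ is an average of $N$ terms. The $i$th term lies in $[0,3/V]$, is supported within $3/V$ of $x_i$, and has integral at most $\zeta_i^2/(2V^2)$. Hence
$$\int w'\Delta_2\le\frac{\langle(w'(x)+3M/V)\zeta^2\rangle}{2V^2},\qquad\int\Delta_2^2\le\frac{27}{2V^3}.$$
Now use $\Delta^2\le2\Delta_1^2+2\Delta_2^2$. For the second term of (5), extend $\pi$ by zero to negative arguments and apply Taylor's inequality. ∎

The next lemma bounds the main second-order term in every state, however far it is from the target profile.

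**Lemma 4.** *Let $\varphi$ be concave and $H$-Lipschitz on $[0,1]$, with $\varphi(0)=0$, $\varphi>0$ elsewhere, and $\int_0^1u/\varphi(u)\,du\le2$. Define $\rho$ by $\bar\rho'=-\varphi(\bar\rho)$ and $\bar\rho(0)=1$. Its mean is $\int_0^1u/\varphi(u)\,du$, and in every state:*

1. $\langle w'(x)\rangle\le\int_0^\infty w'\varphi(n)\,dc+H\Theta(e(0))$.
2. $\langle w(x)\rangle=\int w'n=\int w'\bar\rho+\Theta(e(0))$.
3. *If $e(0)\le\theta$ and $0<\theta\le\min\{1,1/(4H)\}$, then $\Theta(e(0))\le2\sqrt{H\theta}\,\langle w(x)\rangle$.*

*Proof.* The formula for the mean follows by substituting $u=\bar\rho(c)$ in $\int\bar\rho$.

Since $w'$ is a nondecreasing function of $e$, we have $w''e'\ge0$ almost everywhere. Thus
$$\langle w'(x)\rangle-\int w'\rho=\int w''(n-\bar\rho)\le0 .$$
Choose a nonincreasing supergradient $\varphi'$ with values in $[-H,H]$. Concavity gives $\rho=\varphi(\bar\rho)\le\varphi(n)+\varphi'(n)e'$. The step function $c\mapsto\varphi'(n(c))$ is nondecreasing, so integration by parts gives
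$$\int w'\varphi'(n)e'=\int\varphi'(n)\,(\Theta(e))'\le H\Theta(e(0)).$$
This proves part 1. Part 2 follows from $n=\bar\rho-e'$.

For part 3 we may assume $e(0)>0$. Since $\rho\le H$, we have $\bar\rho(c)\ge1-Hc$ and $e'(c)\ge-Hc$. So $e\ge e(0)/2$ and $\bar\rho\ge1/2$ on $[0,\sqrt{e(0)/H}]$. Part 2 gives $\langle w(x)\rangle\ge Me(0)^{3/2}/(4\sqrt H)$, while $\Theta(e(0))=Me(0)^2/2$. ∎

### C. "Deficit-Shaping" Algorithm

**Algorithm 1.** In each slot:

1. If no packet arrives, idle and keep $(X,S)$.
2. Otherwise, compute $(X^+,S^+)$ from (4) for every action and every $\delta\in\{-1,0,1\}$.
3. Use a choice that minimizes $t+\mathcal L(X^+,S^+)$, and update the queues.

Each packet requires at most $3(N^2+1)$ evaluations of $\mathcal L$.

### D. Optimality of the Proposed Algorithm

**Theorem 1.**

**(a)** *For every $N$, every channel law, all feasible $q_i$ and all parameters as above, Algorithm 1 makes the deficits mean-rate stable and has*
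$$\mu\ge\mu^{\rm opt}-\frac{50M+2\,\mathrm{Lip}(\pi)}{V}.$$

*Now consider a regular sequence of symmetric systems and any $B=B_N\to\infty$.*

**(b)** *There are parameters, depending on $B$ and the channel statistics, for which Algorithm 1 has mean deficit at most $B$ for large $N$, and $\mu\ge1-\lambda\mathcal T_N(B)-o(1/B)$.*

**(c)** *Every sequence of policies with mean deficit at most $B$ has $\mu\le1-\lambda\mathcal T_N(B)+o(1/B)$.*

*Consequently $\mu^*(N,B)=1-\lambda\mathcal T_N(B)+o(1/B)$, and Algorithm 1 attains this value up to $o(1/B)$.*

*Proof of (a).* Compare the algorithm's choice with a rule attaining $t^{\rm opt}$, together with an independent $\delta$ of mean $\mathbb E\langle q-I\rangle$. Then $\mathbb E\zeta_0=0$ and $\mathbb E\zeta_i\le0$. Since $\langle\zeta\mathbf 1\{x>c\}\rangle^2\le9n(c)$, the bracket in Lemma 3 is at most $50M+2\,\mathrm{Lip}(\pi)$. In every state, given an arrival, the algorithm therefore has
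$$\mathbb E[t+\Delta\mathcal L]\le t^{\rm opt}+(50M+2\,\mathrm{Lip}(\pi))/V.$$
Summing over slots gives the bound on $\mu$, and also $\mathbb E\mathcal L=O(K)$ at slot $K$. The function $\mathcal L$ grows superlinearly in $S$. It also grows superlinearly in each $X_i$, because $e(c)\ge(x_i-c)/N-2$. Hence $\mathbb EY_i(K)=o(K)$. ∎

*Proof of (b).* Fix a small $\eta$ and let $V=V_N\to\infty$.

*Step 1: parameters.* Take a sorted rule $\mathsf R$ with $J(D)\le V$ and mean airtime $t_{\mathsf R}\le\mathcal T_N(V)+\eta/V$. By Lemma 1 and (2), both $t_{\mathsf R}-h_N(q)$ and $D(1)$ lie in $[0,C/V]$. By (R2), $\mathbb Ev\to\sigma^2$ under $\mathsf R$. Put
$$\varphi(u)=\min\Big\{\frac{2VD(u)}{\sigma^2},\ \frac u{\eta^2},\ \frac{1-u}{\eta^2}\Big\}+\eta u .$$
This function is concave and $H$-Lipschitz with $H=2/\eta^2$. For small $\eta$,
$$\int_0^1\frac{u\,du}{\varphi(u)}\le1+\eta^2+\frac{3\log(1/\eta)}{\eta^{-2}-\eta}\le1+\eta .$$
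Let $\rho$ be the density of Lemma 4, and put $\theta=\eta^2/(4H^3)$. For $z\ge\theta$ we have $\Theta(z)\ge M\theta z/2$. We can thus choose $M$, independent of $N$, so that
$$\Theta(z)\ge(y+1)(H+2)+z/\eta\qquad(z\ge\theta).\tag{6}$$
Finally let $\pi(s)=\min\{ys/\eta,\ y+\eta(s-4\eta)\}$.

*Step 2: a comparison choice.* By (R1), we can fix $\epsilon>0$ with $h_N(q\pm\epsilon)-h_N(q)\le(\pm y+\eta^2)\epsilon$ for large $N$. Let $\Lambda=2y/\eta^3$. In a given state put
$$\vartheta_1=\begin{cases}2\eta,&e(0)\le\theta,\\H+2,&e(0)>\theta,\end{cases}\qquad
\vartheta_2=\begin{cases}-\Lambda,&s<2\eta,\\0,&2\eta\le s\le5\eta,\\\Lambda,&s>5\eta.\end{cases}$$
Let $\vartheta=\vartheta_1+\vartheta_2$ and $\omega=|\vartheta|/(\epsilon V)=o(1)$. All $o(1)$ terms in this proof are uniform in the state.

With probability $1-\omega$, apply $\mathsf R$ to the users ordered by decreasing $X_i$. Otherwise apply the symmetric rule of rate $q+\epsilon\,\mathrm{sgn}\,\vartheta$. Draw $\delta$ independently, with $\mathbb E\delta=q-\mathbb Ep+\vartheta_2/V$ and $\mathbb E|\delta|=|\mathbb E\delta|=o(1)$. Then
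$$V(\mathbb Et-t_{\mathsf R})\le y\vartheta+\eta^2|\vartheta|,\qquad V\mathbb E\zeta_0=-\vartheta_2 .$$
Since $w(x_i)=\int w'(c)\mathbf 1\{x_i>c\}\,dc$, we also have
$$V\mathbb E\langle w(x)\zeta\rangle=-(1-\omega)V\!\int w'D(n)-\vartheta_1\langle w(x)\rangle .$$

*Step 3: the drift.* Here $\zeta_i=p-I_i+\delta$. By (1) and Lemma 2,
$$\mathbb E\langle w'(x)\zeta^2\rangle=\sigma^2\langle w'(x)\rangle+o(1).$$
The integral in Lemma 3 has mean $o(1)$. Indeed, its integrand is at most $3n(c)|\langle\zeta\mathbf 1\{x>c\}\rangle|$, Lemma 2 applies for each $c$, and $\int_{c_0}^\infty n\le4$. Next, Lemma 4(1) and $w'\le M$ give
$$\frac{\sigma^2}2\langle w'(x)\rangle\le(1-\omega)V\!\int w'D(n)+\eta\langle w(x)\rangle+H\Theta(e(0))+o(1).$$
Inserting these estimates in Lemma 3 yields
$$\begin{aligned}V\big(\mathbb E[t+\Delta\mathcal L]-t_{\mathsf R}\big)\le{}&\big[(\eta-\vartheta_1)\langle w(x)\rangle+H\Theta(e(0))+(y+1)\vartheta_1\big]\\&+\big[(y-\pi(s))\vartheta_2+\eta^2|\vartheta_2|+2\pi^\sharp\big]+o(1).\end{aligned}$$

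If $e(0)\le\theta$, the first bracket is at most $2(y+1)\eta$, by Lemma 4(3). Otherwise it is at most $-e(0)/\eta$, by Lemma 4(2) and (6).

If $s<2\eta$, then $y-\pi(s)\ge2\eta^2$ and $\pi^\sharp\le y/\eta$, so the second bracket is nonpositive. If $s\ge2\eta$, then $\pi^\sharp=\eta$ for large $N$, and the bracket equals $2\eta-\Lambda\eta(s-5\eta)^+$.

Put $Q=(e(0)-\eta)^++(s-5\eta)^+$. The algorithm does at least as well as the comparison choice. So, given an arrival,
$$\mathbb E[t+\Delta\mathcal L]\le t_{\mathsf R}+(C\eta-Q/\eta)/V.\tag{7}$$

*Step 4: conclusion.* Summing (7) gives $\mu\ge1-\lambda\mathcal T_N(V)-C\eta/V$. By (a) and (2), the time average of $\mathbb Et(k)$ has lower limit at least $\lambda h_N(q)\ge\lambda(t_{\mathsf R}-C/V)$. Hence (7) also bounds the upper limit of the time average of $\mathbb EQ$ by $C\eta$. Since
$$\langle Y\rangle\le V(\langle x\rangle+s)\le V(1+7\eta+Q),$$
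the mean deficit is at most $(1+C\eta)V$.

Take $V=B/(1+C\eta)$. Lemma 1(3) gives $\mu\ge1-\lambda\mathcal T_N(B)-C\eta/B$ for large $N$. Letting $\eta$ tend to zero slowly enough with $N$ proves (b). ∎

*Proof of (c).* By Lemma 1(1), we may assume $\mu\ge\mu^{\rm opt}-C/B$. For fixed $N$, let $\overline{\mathbb E}[Z]$ be the limit of $K^{-1}\sum_{k\le K}\mathbb E[Z(k)\mid a(k)=1]$ along a fixed free ultrafilter. Then
$$\overline{\mathbb E}\langle Y\rangle\le B,\qquad\lambda\overline{\mathbb E}t\le1-\mu,\qquad\overline{\mathbb E}t\le h_N(q)+C/B.$$
Write $Y^+$ for the next deficit vector. Mean-rate stability gives
$$\overline{\mathbb E}[\Phi(Y^+)-\Phi(Y)]=0\quad\text{for every Lipschitz }\Phi.\tag{8}$$
Let $U=Y^+-(Y+q-I)\ge0$. By (8) and (2), $0\le\overline{\mathbb E}\langle U\rangle=\overline{\mathbb E}p-q\le C/B$.

*Step 1: the variance cannot be traded against the deficit.* Let $\psi\ge0$ be a fixed bounded Lipschitz function, evaluated at $\langle Y\rangle/B$. We claim that
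$$\overline{\mathbb E}[\psi\cdot(v-\sigma^2)]\to0.\tag{9}$$
Apply (8) to $B\int_0^{\langle Y\rangle/B}\psi$. Taylor's formula gives $\overline{\mathbb E}[\psi\cdot(q-p+\langle U\rangle)]=O(1/B)$, and so $\overline{\mathbb E}[\psi\cdot(p-q)]\to0$.

By (2), the quantity $t-h_N(q)-y_N(p-q)$ has nonnegative conditional mean given the past and an arrival. Its average is $O(1/B)$. Hence $\overline{\mathbb E}[\psi\cdot(t-h_N(q))]\to0$ as well.

The weighted averages $\overline{\mathbb E}[\psi\,\cdot\,]/\overline{\mathbb E}\psi$ are the expectations of a rule. So (R2) gives (9) along subsequences on which $\overline{\mathbb E}\psi$ is bounded away from zero. Along subsequences with $\overline{\mathbb E}\psi\to0$, (9) is immediate.

*Step 2: service needed by the largest deficits.* Let $W=\eta^2B$ and $\chi(z)=W\log(1+\exp(z/W))$. Then $\chi''=\chi'(1-\chi')/W$ and $|\chi'''|\le\chi''/W$. For $0<u<1$, define the following smoothed form of the tail functional of [10]:
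$$\Phi_u(Y)=\min_{c\in\mathbb R}\{uc+\langle\chi(Y-c)\rangle\}.$$
It is convex, nondecreasing and Lipschitz. Let $c_u$ be the minimizer, and put $g^u=\chi'(Y-c_u)$ and $A_u=\langle\chi''(Y-c_u)\rangle$. Then
$$\langle g^u\rangle=u,\qquad \frac{dc_u}{du}=-\frac1{A_u},\qquad\Big|\frac{dA_u}{du}\Big|\le\frac1W.\tag{10}$$
We extend these continuously by $g^0=0$, $g^1=1$ and $A_0=A_1=0$.

Replacing $Y$ by $Y+q-I$ moves $c_u$ by some $\Delta c\in[-1,1]$. Monotonicity and Taylor's formula give
$$\Phi_u(Y^+)-\Phi_u(Y)\ge\langle g^u(q-I)\rangle+\tfrac12\langle\chi''(Y-c_u)(q-I-\Delta c)^2\rangle-O(W^{-2}).$$
By (1), the second average is at least $vA_u-5|\langle\chi''(Y-c_u)(p-I)\rangle|$. Lemma 2 and (8) now give, uniformly in $u$,
$$\overline{\mathbb E}\langle g^u(I-q)\rangle\ge\tfrac12\overline{\mathbb E}[vA_u]-o(1/B).\tag{11}$$
The left side is also nonnegative, by (8) and the convexity and monotonicity of $\Phi_u$.

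*Step 3: from the policy to a rule.* By (10), the matrix with entries $g_i^{n/N}-g_i^{(n-1)/N}$, for $1\le i,n\le N$, is doubly stochastic. By the Birkhoff–von Neumann theorem, there is a random ranking, drawn using $Y$ alone, that puts user $i$ among the first $n$ with probability $g_i^{n/N}$.

Relabel the policy's conditional rule by this ranking, and average under $\overline{\mathbb E}$. By symmetry and compactness, we obtain a rule with mean airtime $\overline{\mathbb E}t$ and
$$D(n/N)=\overline{\mathbb E}\langle g^{n/N}(I-q)\rangle .$$
By (10) and (11), for all $u\in[0,1]$ we have $D(u)\ge0$ and $D(u)\ge\frac12\overline{\mathbb E}[vA_u]-o(1/B)$.

Mix in the symmetric rule of rate $q+\epsilon$ with probability $\omega=\eta/(\epsilon B)$, where $\epsilon$ is as in the proof of (b). This costs at most $C\eta/B$ and replaces $D$ by $\tilde D(u)=(1-\omega)D(u)+\eta u/B$. For large $N$,
$$2\tilde D(u)\ge\overline{\mathbb E}[vA_u]\qquad\text{on }\mathcal I=[\eta^2,1-\eta^2].\tag{12}$$

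*Step 4: bounding $J(\tilde D)$.* Put $c_*=c_{1-\eta^2}$. Since $Y\ge0$, we have $\chi'(-c_*)\le1-\eta^2$. Therefore $\chi(-c_*)\le W\log\eta^{-2}\le\eta B$. Changing variables by (10),
$$\int_{\mathcal I}\frac{u\,du}{A_u}\le\int_{c_*}^\infty\langle\chi'(Y-c)\rangle\,dc=\langle\chi(Y-c_*)\rangle\le\langle Y\rangle+\eta B.\tag{13}$$

Take $\psi(z)=(1-\eta z)^+$. Applying (9) to $\psi(z)$ and to $z\psi(z)$ gives
$$\overline{\mathbb E}[v\psi]\ge\sigma^2(1-\eta)-o(1),\qquad\overline{\mathbb E}[v\psi\langle Y\rangle]\le(\sigma^2+o(1))B.$$
Multiply the elementary inequality $1/A_u\ge\sigma^2/\tilde D-\sigma^4A_u/(4\tilde D^2)$ by $uv\psi$, integrate over $\mathcal I$, and apply $\overline{\mathbb E}$. On the right side, the integral and $\overline{\mathbb E}$ commute because $A_u$ is uniformly Lipschitz in $u$. With (12) and (13), this gives
$$(\sigma^2+\eta+o(1))B\ge\frac{\sigma^4}2(1-2\eta-o(1))\int_{\mathcal I}\frac{u\,du}{\tilde D(u)} .$$
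Outside $\mathcal I$ we use $u/\tilde D(u)\le B/\eta$. It follows that $J(\tilde D)\le(1+C\eta)B$. By Lemma 1(3), $\overline{\mathbb E}t\ge\mathcal T_N(B)-C\eta/B$ for large $N$. Since $\eta$ is arbitrary, (c) follows. ∎

**Corollary 1.** *For a regular sequence with $B\to\infty$ and $B=o(\ell)$,*
$$\mu^{\rm opt}-\mu^*(N,B)=\frac{\lambda y\sigma^2+o(1)}{2B}.$$

*Proof.* Lemma 2 gives $D(u)\le uD(1)+o(1/B)$ for every rule. So $J(D)\le B$ forces $D(1)\ge(\sigma^2-o(1))/(2B)$. Now apply (2), Lemma 1(1) and Theorem 1. ∎

## V. Results for Rayleigh Fading

Let all gains be independent and exponential. The BS links share one mean, and the user-to-user links share one mean and one transmit power. These parameters, $P_0$ and $L$ do not depend on $N$. Let $F$ and $G$ be the distribution functions of $\tau_{0i}$ and $\tau_{ji}$. Each has the form $\exp(-c(\exp(L/t)-1))$ with $c>0$. Put
$$f(t)=1-(1-F(t))(1-G(1-t)),\qquad h(r)=\min_\nu\Big\{\int t\,d\nu:\int f\,d\nu\ge r\Big\},$$
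where $\nu$ ranges over probability measures on $[0,1]$.

We call the system *nondegenerate* if $f(0)<q<\max f$, the minimizer $\nu$ for $h(q)$ is unique, and $\nu((0,1))>0$.

Near such a $q$, the function $h$ is the inverse of the least concave majorant of $f$. That majorant is differentiable on $(0,1)$ and has positive slope at $h(q)$. So $y=h'(q)$ exists and is positive. Every minimizer is supported on the maximizers of $f(t)-t/y$, so uniqueness holds whenever there are at most two of them. Time sharing between two airtimes is thus allowed.

For example, suppose that the first maximizer $t_m$ of $f$ lies in $(0,1)$, as it does when $F=G$ and $f(1/2)>f(0)$. By analyticity, $f$ is strictly concave just to the left of $t_m$. As $q\uparrow\max f$, all maximizers of $f(t)-t/y$ enter that interval. So every $q$ slightly below $\max f$ is nondegenerate.

Define
$$\sigma^2=\int f(1-f)\,d\nu,\qquad\kappa=\int_{(0,1]}\sqrt{2(1-F(t))\,G(1-t)\,(1-G(1-t))}\;d\nu(t)>0 .$$
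Let $a_1\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$. For $\alpha>a_1$, put
$$r=-\frac{\mathrm{Ai}'(\alpha)}{\mathrm{Ai}(\alpha)},\quad b=\frac r{3(r^2-\alpha)}-\frac{2\alpha}3,\quad\beta=2b\sqrt{r^2-\alpha-b},\quad\Gamma(\beta)=2br+\beta.\tag{14}$$
Lemma 7 shows that this defines a positive function $\Gamma$ on $(0,\infty)$. Set $\Gamma(0)=1$ and $\Gamma(\infty)=0$.

**Theorem 2.** *A nondegenerate Rayleigh system is regular. If $N,B\to\infty$ and $2\kappa B/(\sigma^2\ell)\to\beta\in[0,\infty]$, then*
$$B\big(\mu^{\rm opt}-\mu^*(N,B)\big)\longrightarrow\frac{\lambda y\sigma^2}{2}\,\Gamma(\beta),$$
*and Algorithm 1, tuned as in Theorem 1(b), attains this limit. Moreover, $\beta\Gamma(\beta)\to8|a_1|^3/27$ as $\beta\to\infty$. In particular, as $N,B\to\infty$, a gap of $o(1/B)$ is achievable if and only if $B/\ell\to\infty$.*

Thus, if we first let $N\to\infty$ with $B/\ell$ fixed and then let $B/\ell$ grow, the optimal gap is asymptotic to $2|a_1|^3\lambda y\sigma^4\ell/(27\kappa B^2)$.

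### A. The Gain from Relay Selection

For an airtime $t$ with $m\ge1$ receivers in Phase I, abbreviate $G(1-t)$ to $G$ and put
$$\tilde p=\frac mN+\Big(1-\frac mN\Big)G,\qquad\tilde\kappa=\sqrt{2\Big(1-\frac mN\Big)G(1-G)\frac{\log m}{\log N}} .$$
Both are zero for idling. A function $z$ on $[0,1]$ defines a vector by $z_i=N\int_{(i-1)/N}^{i/N}z$, and $\|z\|$ is its $L^2$ norm.

**Lemma 5.** *For each fixed real step function $z$, uniformly over rules,*
$$\mathbb E\langle zI\rangle\le\mathbb E\tilde p\int z+\frac{\|z\|\,\mathbb E\tilde\kappa+o(1)}{\ell}.$$
*Equality holds if $t$ is chosen without using the user-to-user gains and the relay maximizes $\langle zI\rangle$.*

*Proof.* Let $R$ be the set of Phase I receivers. With relay $j\in R$,
$$\langle zI\rangle=\langle z\mathbf 1_R\rangle+G\langle z\mathbf 1_{R^c}\rangle+Z_j(t),\qquad Z_j(t)=\frac1N\sum_{i\notin R}z_i\big(\mathbf 1\{\tau_{ji}\le1-t\}-G\big).$$
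Apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality on each step of $z$. The first two terms equal $\tilde p\int z$, up to an error whose supremum over $t$ has mean $O(N^{-1/2})=o(1/\ell)$.

Given the BS gains, the variables $Z_j(t)$, $j\in R$, are i.i.d. and centred, with variance $\varsigma^2=G(1-G)\langle z^2\mathbf 1_{R^c}\rangle/N$. Put $\kappa_z(t)=\ell\varsigma\sqrt{2\log m}$. DKW also gives $\mathbb E\sup_t|\kappa_z-\|z\|\tilde\kappa|\to0$.

From now on, condition on the BS gains; all bounds are uniform in them. Hoeffding's inequality and a union bound give
$$\mathbb E\max_{t,j}Z_j(t)^2=O(\ell^{-2}).\tag{15}$$
So events of vanishing probability contribute only $o(1/\ell)$.

*Upper bound.* Group the available airtimes by the values of $m/N$, $G$ and $\kappa_z$, rounded down to multiples of $\eta$. The number of groups is bounded in $N$. Let $t'$ be the largest airtime in the group of $t$. Bernstein's inequality and a union bound over the relays available at $t'$ give
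$$\max_jZ_j(t')\le(\kappa_z(t')+\eta)/\ell$$
in all groups, with probability tending to one.

A relay available at $t$ is also available at $t'$. The difference $Z_j(t)-Z_j(t')$ is a sum of independent centred terms of size $O(1/N)$, with total variance at most $2\eta\|z\|_\infty^2/N$. Bernstein's inequality bounds all of these at most $N^2$ differences by $C_z\sqrt\eta/\ell$, with probability tending to one, where $C_z$ depends only on $z$. Now let $\eta\to0$.

*Lower bound.* We use Kolmogorov's lower exponential bound [11, Lemma 8.1]. It states that for each $\eta>0$ there is $c_\eta>0$ with the following property. If $Z$ is a sum of independent centred variables bounded by $A$, and $Z$ has variance $\varsigma^2$, then
$$\Pr(Z>\xi\varsigma)\ge\exp(-(1+\eta)\xi^2/2)\qquad\text{for }1/c_\eta\le\xi\le c_\eta\varsigma/A.$$
If $\kappa_z(t)\ge\eta$, this applies for large $N$ with $\xi=(1-\eta)\sqrt{2\log m}$. Each of the $m$ independent variables $Z_j(t)$ then exceeds $(1-\eta)\kappa_z/\ell$ with probability at least $m^{-(1-\eta)}$. So one of them does with probability tending to one. If $\kappa_z(t)<\eta$, use $\mathbb E\max_jZ_j(t)\ge0$. Again let $\eta\to0$. ∎

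Define $\tilde h_N$ like $h_N$, with $\tilde p$ in place of $p$. Its minimizers can be taken to use only the BS gains and to meet the constraint with equality.

**Lemma 6.** *A nondegenerate Rayleigh system is regular, with $h$ and $\sigma^2$ as above. All rules with*
$$\mathbb Et\le\tilde h_N(q)+O(1/\ell),\qquad\mathbb E\tilde p\ge q-O(1/\ell)\tag{16}$$
*satisfy $\mathbb E\tilde p=q+O(1/\ell)$ and $\mathbb E\tilde\kappa\to\kappa$. Furthermore,*
$$h_N(q)=\tilde h_N(q)-(y\kappa+o(1))/\ell.\tag{17}$$

*Proof.* By DKW and (15), the maxima of $|p-f(t)|$ and $|\tilde p-f(t)|$ over non-idle actions tend to zero in mean. Idling has $p=0<f(0)$. The available airtimes become dense in $[0,1]$. Hence $h_N$ and $\tilde h_N$ converge to $h$ near $q$, which proves (R1).

Suppose that $\mathbb Ep\to q$ and $\mathbb Et\to h(q)$. Every limit law of $t$ is then a minimizer for $h(q)$, and so equals $\nu$. Since $y>0$, we have $\int f\,d\nu=q$. Together with $\mathbb E(p-f(t))^+\to0$, this gives $\mathbb E|p-f(t)|\to0$, which proves (R2). The same argument applies to $\tilde p$.

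Now assume (16), and let $\tilde y_N\to y$ be a subgradient of $\tilde h_N$ at $q$. The analogue of (2) gives $\mathbb E\tilde p=q+O(1/\ell)$ and $\mathbb Et\to h(q)$, so the law of $t$ tends to $\nu$. It also shows that the excess of $t-\tilde y_N\tilde p$ over its minimum among all actions has mean $O(1/\ell)$.

Since $F'(0+)=0$, we can choose $t_0\in(0,1)$ with $F'\le1/(4y)$ on $[0,t_0]$ and $\nu(\{t_0\})=0$. For $t\ge t_0$, the quantity $\tilde\kappa$ converges uniformly, in probability, to the integrand defining $\kappa$.

Consider next the event $0<t<t_0$, and let $t_1=\min_i\tau_{0i}$. By DKW,
$$\tilde p(t)-\tilde p(t_1)\le m/N\le F(t)-F(t_1)+O_P(N^{-1/2}).$$
The excess is therefore at least $(t-t_1)/2-O_P(N^{-1/2})$. Hence $t-t_1=O_P(1/\ell)$ on this event.

The gain threshold $(\exp(L/t)-1)/P_0$ equals $\max_i\gamma_{0i}=O_P(\log N)$ at $t_1$. So its derivative is $O_P(\log^2N)$ on $[t_1,1]$, and the threshold at $t$ is within $o_P(1)$ of the largest gain. The spacing between the two largest gains is exponential with a fixed mean. Outside an event of vanishing probability, $0<t<t_0$ therefore implies $m=1$, $t=t_1$ and $\tilde\kappa=0$. As $t_1\to0$ in probability, we get $\nu((0,t_0))=0$ and $\mathbb E\tilde\kappa\to\kappa$.

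It remains to prove (17). We have $h_N\le\tilde h_N$, since choosing both the airtime and the relay from the BS gains alone gives $\mathbb Ep=\mathbb E\tilde p$. By Lemma 5 with $z=1$, a minimizer for $h_N(q)$ satisfies (16), and then $\mathbb E\tilde p\ge q-(\kappa+o(1))/\ell$. This gives "$\ge$" in (17). For "$\le$", take a minimizer for $\tilde h_N(q-(\kappa-\eta)/\ell)$ and choose the relay that maximizes $p$. By Lemma 5, this rule has $\mathbb Ep\ge q$ for large $N$. ∎

### B. The Limiting Problem

Call $(\varphi,s)$ *$\beta$-admissible* if $s\in\mathbb R$, $\varphi\ge0$ is absolutely continuous on $[0,1]$, and
$$\varphi(0)=0,\qquad\|\varphi'-s\|\le\beta,\qquad\int_0^1\frac{u\,du}{\varphi(u)}\le1 .$$

**Lemma 7.** *Every $\beta\in(0,\infty)$ occurs in (14), and $\Gamma(\beta)>0$ is the minimum of $s+\beta$ over $\beta$-admissible pairs. A minimizer $(\varphi_*,s_*)$ exists with $\varphi_*(1)>0$ and $\|\varphi_*'-s_*\|=\beta$. Also, $\beta\Gamma(\beta)\to8|a_1|^3/27$ as $\beta\to\infty$.*

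*Proof.* Normalize $\mathrm{Ai}$ so that $\mathrm{Ai}(\alpha)=1$. The equation $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$ gives
$$\int_\alpha^\infty\!\mathrm{Ai}^2=r^2-\alpha,\quad\int_\alpha^\infty\! x\,\mathrm{Ai}^2=\frac{r+\alpha(r^2-\alpha)}3,\quad\int_\alpha^\infty\!\mathrm{Ai}'^2=r-\int_\alpha^\infty\! x\,\mathrm{Ai}^2 .$$
It also gives $r'(\alpha)=r^2-\alpha>0$. Thus $b$ is the mean of $x-\alpha$ under the density proportional to $\mathrm{Ai}^2$ on $[\alpha,\infty)$. The density $\rho_*(x)\propto\mathrm{Ai}(\alpha+bx)^2$ on $[0,\infty)$ therefore has mean one.

Define $\varphi_*$ by $\varphi_*(\bar\rho_*)=\rho_*$ and $\varphi_*(0)=0$, so that $\int u/\varphi_*=1$. Put $s_*=2br(\alpha)$ and $z_*=\varphi_*'-s_*$. At $u=\bar\rho_*(x)$ we have $\varphi_*'(u)=2b\,r(\alpha+bx)$. The identities above then yield
$$z_*\ge0,\qquad z_*(1)=0,\qquad\|z_*\|^2=4b^2(r^2-\alpha-b)=\beta^2,\qquad-z_*'(u)=\frac{2b^3u}{\varphi_*(u)^2}.$$
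For any admissible pair, Fubini's theorem and two applications of Cauchy–Schwarz give
$$s\int z_*+\beta^2\ \ge\ \int z_*\varphi'=2b^3\int\frac{u\varphi}{\varphi_*^2}\ \ge\ 2b^3\,\frac{(\int u/\varphi_*)^2}{\int u/\varphi}\ \ge\ 2b^3 .$$
Equality holds throughout for $(\varphi_*,s_*)$, so $s\ge s_*$. Moreover $s_*+\beta\ge\varphi_*(1)>0$.

As $\alpha\to\infty$, we have $r>\sqrt\alpha$. Since $r$ is increasing, $\mathrm{Ai}(\alpha+x)^2\le\exp(-2rx)$. Hence $b\le r^2-\alpha\le1/(2r)$, and $\beta\to0$. As $\alpha\downarrow a_1$, we have $r\to-\infty$, $b\to2|a_1|/3$ and $\beta\to\infty$. By continuity, every $\beta$ occurs. In the second limit $s_*/\beta\to-1$, and
$$\beta\Gamma(\beta)=\frac{\beta}{\beta-s_*}\cdot4b^2(-\alpha-b)\longrightarrow\frac{8|a_1|^3}{27}.\qquad∎$$

### C. Proof of Theorem 2

Regularity is part of Lemma 6, and the case $\beta=0$ is Corollary 1. Put $\varepsilon=\sigma^2/(2B)$. By Theorem 1, it suffices to show that
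$$(\mathcal T_N(B)-h_N(q))/\varepsilon\to y\Gamma(\beta).$$

Let $0<\beta<\infty$, so that $\kappa/\ell=(\beta+o(1))\varepsilon$. For rules satisfying (16), put $\varphi_N=D/\varepsilon$ and $s_N=(\mathbb E\tilde p-q)/\varepsilon=O(1)$. Since $\mathbb E\langle z(I-q)\rangle=\int zD'$, Lemmas 5 and 6 give
$$\int z\varphi_N'\le s_N\int z+\beta\|z\|+o(1)\quad\text{for each step function }z.\tag{18}$$

*Lower bound.* Take sorted rules that are feasible for $\mathcal T_N(B)$ and within $o(\varepsilon)$ of optimal. They satisfy (16), by Lemmas 1 and 5. The functions $\varphi_N$ are concave and nonnegative, and they are uniformly bounded by (2) and Lemma 2. So any subsequence has a further subsequence along which $s_N\to s$ and $\varphi_N\to\varphi$ pointwise.

By (18) and the Riesz representation theorem, $\varphi$ is absolutely continuous with $\|\varphi'-s\|\le\beta$. Fatou's lemma gives $\int u/\varphi\le1$. Thus $(\varphi,s)$ is admissible. By (17) and Lemma 7,
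$$\mathbb Et-h_N(q)\ge\tilde h_N(q)+\tilde y_Ns_N\varepsilon-h_N(q)=(y(s+\beta)+o(1))\varepsilon\ge(y\Gamma(\beta)-o(1))\varepsilon .$$

*Upper bound.* Choose a step function $z$ with $\|z\|=\beta$ and $\|z-z_*\|\le\eta$. Select the airtime by a minimizer for $\tilde h_N(q+s_*\varepsilon)$, and select the relay that maximizes $\langle zI\rangle$. This rule satisfies (16) with $s_N=s_*$. By (17), its mean airtime is $h_N(q)+(y\Gamma(\beta)+o(1))\varepsilon$.

For this $z$, (18) holds with equality. Subtract from it the inequality (18) for $z-\omega\mathbf 1_{[0,u]}$, and divide by $\omega>0$. Letting $N\to\infty$ and then $\omega\to0$ gives
$$\liminf_N\varphi_N(u)\ge s_*u+\int_0^uz\ge\varphi_*(u)-\eta .$$
Sort the rule, which preserves this bound. For small $\eta$ and large $N$, concavity gives $u/\varphi_N(u)\le1/\varphi_N(1)\le2/\varphi_*(1)$. By the reverse Fatou lemma,
$$\limsup_N\frac{J(D)}B\le\int_0^1\min\Big\{\frac2{\varphi_*(1)},\frac u{(\varphi_*(u)-\eta)^+}\Big\}du .$$
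As $\eta\to0$, the right side tends to a limit that is at most one. Lemma 1(3) completes the upper bound.

Finally, let $\beta=\infty$. By Lemma 1(2), the upper limit of $(\mathcal T_N(B)-h_N(q))/\varepsilon$ is at most $y\Gamma(\beta_0)$ for every finite $\beta_0>0$. This tends to zero as $\beta_0\to\infty$. The last assertion of the theorem follows by passing to subsequences, since $\Gamma>0$ on $[0,\infty)$. ∎

## VI. Conclusions

The main theorem of [1] places the offloading factor within $O(1/V)$ of the optimum. Algorithm 1 has a guarantee of that form for every i.i.d. channel process. In large regular symmetric systems, it also attains the best offloading factor at a given mean deficit, up to $o(1/B)$. For nondegenerate Rayleigh fading, the optimal gap leaves the $1/B$ law at the deficit scale $\sqrt{N/\log N}$, along an explicit curve.

The sharp results require $N\to\infty$, exchangeable users, and parameters tuned to the statistics. For Rayleigh fading they exclude targets $q\le f(0)$, where the limiting airtime is zero. When $B/\ell\to\infty$, we prove a gap of $o(1/B)$ but do not determine its exact order.
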